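\documentclass{amsart}

\usepackage{amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\p}{{\bf p}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{hall}{Hall's Theorem}
\newtheorem*{chatterjee}{Chatterjee's Inequality}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{scenario}[theorem]{Scenario}
\newtheorem{notation}[theorem]{Notation}

\numberwithin{equation}{section}

\begin{document}

\title[Cyclic Orders, Swaps, and Ballots]{Cyclic Orders, Swap Distance, and a Lower Bound for Ballots}
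\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{swap distance} between two ways of seating $n$ guests at a round table is the least number of exchanges of neighbors that turns one into the other. Minimizing the total distance to the voters' favorites gives an analogue of Kemeny's rule for cyclic orders. Crisman, Holleran, Martin, and Noonan analyzed this rule for $n=5$. They also proposed ballots that mention only a few guests.

For linear orders, Kemeny's rule can be run from $n(n-1)$ pairwise tallies. We show that for cyclic orders, and all sufficiently large $n$, any system of additive tallies that always identifies an exact winner needs at least $(n-1)!\exp(-n^{9/10})$ tallies. Since $(n-1)!$ tallies suffice, this is optimal up to a subexponential factor. The result follows from a lower bound of the same size on the rank of the distance matrix.

We also give a formula for the distance, and show that for primes $n\equiv 1\pmod 4$ some tally must involve at least $n-1$ guests.
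\end{abstract}

\maketitle

\section{Introduction}

\subsection{Short ballots and the swap rule}

Crisman, Holleran, Martin, and Noonan \cite{CHMN} study elections whose outcome is a cyclic order. There are $(n-1)!$ outcomes, so they ask what a manageable ballot would look like. One answer is their ROLO ballot, which names a guest and that guest's two neighbors. They classify the neutral points-based rules for $n=4$, with several ballot types, and for $n=5$, with a whole cyclic order as the ballot.

One rule for $n=5$ stands out \cite[Example 5.6]{CHMN}. It deducts one point for each exchange of neighbors that separates the outcome from the ballot, and they find that it kills none of the vectors in their decomposition of the profile space. They close by asking about analogues of the Borda and Kemeny rules, and about distances between cyclic orders.

Their rule makes sense for every $n$, and its counterpart for linear orders is Kemeny's rule. Kemeny's rule discards almost all of a profile, keeping only pairwise comparisons. One might therefore expect the behavior at $n=5$ to be an accident of small numbers, and hope for some short ballot on which the rule can be run. We show that for large $n$ there is none.

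\begin{scenario}
A society lets its members vote on the seating at its head table. Each local chapter fills in a form with a fixed list of totals, and headquarters adds up the forms. Headquarters has unlimited computing power, but it must announce a seating whose total swap distance to the members' favorites is least. How many lines must the form have?
\end{scenario}

\subsection{Tallies}

\begin{definition}
Let $\mathcal{A}$ be a set of $n\geq 3$ guests. A \emph{seating} is a bijection $x:\mathcal{A}\to\Z_n$, and $\mathcal{S}$ is the set of seatings. A \emph{cyclic order} is a seating up to addition of a constant, and $CO_n$ is the set of cyclic orders.

A \emph{swap} exchanges two guests in adjacent seats. Let $d(g,h)$ be the least number of swaps taking the cyclic order $g$ to $h$, and let $D_n$ be the matrix of these distances. A \emph{profile} $\p\in\Q CO_n$ is a nonzero vector of nonnegative integers. The \emph{swap rule} selects the orders $h$ for which $(D_n\p)[h]$ is least.
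\end{definition}

\begin{definition}
A \emph{tally system} on a finite ballot set $B$ is a linear map $\Lambda:\Q CO_n\to\Q B$. Its coordinates are the \emph{tallies}. The system \emph{supports} the swap rule if some function of $\Lambda\p$ names one of the winners of $\p$, for every profile $\p$.

A tally \emph{involves at most $k$ guests} if its value on a cyclic order depends only on the relative seats of some fixed set of $k$ guests.
\end{definition}

Thus a voter may turn her favorite order into one ballot, or into any weighted collection of ballots. For example, casting all the ROLO ballots that describe her favorite gives tallies involving three guests. The totals may then be processed by a points-based rule or in any other way, and neutrality is not required.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$,
$$\rank D_n\geq 1+(n-1)!\,\exp(-n^{9/10}),$$
and every tally system that supports the swap rule has $|B|\geq (n-1)!\exp(-n^{9/10})$.
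\end{theorem}

Taking $B=CO_n$ always works. So no choice of ballot saves even a factor $(1+\varepsilon)^n$ for fixed $\varepsilon>0$. In the language of \cite{CHMN}, the first inequality bounds the dimension of the effective space of the scoring function $-d$.

\begin{cor}\label{cor:guests}
For all sufficiently large $n$, a system in which each tally involves at most $n-n^{9/10}$ guests does not support the swap rule.
\end{cor}

For an infinite sequence of sizes, beginning with $n=5$, we can say more.

\begin{theorem}\label{thm:prime}
If $n\equiv1\pmod 4$ is prime, a system in which each tally involves at most $n-2$ guests does not support the swap rule.
\end{theorem}

This is best possible, because the seats of $n-1$ guests determine the seating.

\subsection{Earlier work}

The distance $d$ is the path metric of Woodall's cyclic-order graph \cite{Woodall}. Shortest sequences of swaps on a circle were characterized by Jerrum \cite{Jerrum}; see also \cite{vZ}, and \cite{EGTF} for the connection with affine permutations. The diameter is $\lfloor (n-1)^2/4\rfloor$, as shown by Adin, Alon, and Roichman \cite{AAR}. With its columns permuted by reversal, $D_n$ is the matrix used in semidefinite bounds for crossing numbers \cite{dK}, and Brosch and Polak \cite{BP} block-diagonalize the algebra that contains it. We know of no earlier estimate for the growth of its rank.

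The paper is arranged as follows.
\begin{itemize}
\item Section \ref{sec:formula} reduces the voting question to linear algebra and gives a formula for $d$.
\item Section \ref{sec:prime} uses the formula to prove Theorem \ref{thm:prime}.
\item Section \ref{sec:flat} extracts from $D_n$ a nonnegative matrix that detects evenly spread displacements.
\item Section \ref{sec:fourier} estimates the singular values of a Fourier matrix indexed by seatings.
\item Section \ref{sec:large} compares these two matrices to prove Theorem \ref{thm:main}.
\end{itemize}

\begin{notation}
We write $N=n!$ and $t_+=\max(t,0)$, and $\|t\|$ is the distance from $t$ to $n\Z$. \emph{The circle} is $\R/n\Z$. Logarithms are natural and implied constants are absolute. We often index $D_n$ by seatings, which repeats rows and columns and does not change the rank.
\end{notation}

\section{Winners and distances}\label{sec:formula}

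We begin by checking that knowing a winner requires almost as many tallies as knowing all the scores.

\begin{prop}\label{prop:kernel}
If $\Lambda$ supports the swap rule, then $D_n{\bf z}$ is a constant vector for every ${\bf z}\in\ker\Lambda$. Hence $|B|\geq\rank\Lambda\geq\rank D_n-1$.
\end{prop}

\begin{proof}
Scale ${\bf z}$ to have integer entries, and let ${\bf u}$ be the all-ones vector. For a large integer $t$, the profiles $t{\bf u}\pm{\bf z}$ have equal tallies, so they share a winner. Since $D_n{\bf u}$ is constant, that winner both minimizes and maximizes $D_n{\bf z}$. So $D_n{\bf z}$ is constant, and $\dim\ker\Lambda\leq\dim\ker D_n+1$.
\end{proof}

\begin{definition}
For seatings $x,y$, the \emph{displacement} of guest $i$ is $y_i-x_i$. Let $T(x,y)$ be the number of three-element sets of guests on which $x$ and $y$ induce opposite cyclic orders, and let
$$W(x,y)=\min_{r\in\R}\sum_{i}\|y_i-x_i-r\|^2 .$$
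Both numbers depend only on the two cyclic orders.
\end{definition}

\begin{theorem}\label{thm:formula}
For all seatings $x,y$ we have $n\,d(x,y)=T(x,y)+W(x,y)$.
\end{theorem}

The count $T$ underlies the circular rank correlation of Fisher and Lee \cite{FL}. The proof of the theorem is at the end of the section.

\begin{example}
A single swap has $T=n-2$ and $W=2$. The order $(ABCDE)$ and its reversal have $T=W=10$, so $d=4$. For $(ABCDE)$ and $(ACEBD)$ we get $T=5$, $W=10$, and $d=3$. In general, averaging over $r$ gives $W\leq n^3/12$. Together with $T\leq\binom n3$, this recovers the bound $d\leq\lfloor(n-1)^2/4\rfloor$ of \cite{AAR}.
\end{example}

The next corollary shows that our lower bounds depend on asking for an exact winner.

\begin{cor}\label{cor:three}
We have $T\leq nd\leq 3T$. Hence $2\binom n3$ tallies, each involving three guests, suffice to find an order whose total swap distance is at most three times the least possible.
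\end{cor}

\begin{proof}
The first inequality holds because $W\geq0$. For the second, cut both orders at a guest $i$. The number of inversions between the resulting linear orders bounds $d$, and it equals the number of triples counted by $T$ that contain $i$. Now sum over $i$. For the last claim, tally both orientations of every triple and minimize the total of $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
The first two steps adapt Jerrum's analysis \cite{Jerrum,vZ} to a table that may rotate. The third uses the identity behind Daniels' inequality for rank correlations \cite{Daniels}, known in voting theory through the decomposition in \cite{Zwicker}.

Number the guests. For integer vectors $X\equiv x$ and $Y\equiv y\pmod n$, which we call \emph{lifts}, let $\delta=Y-X$, let $\bar\delta$ be its mean, and set
$$c_{ij}=\lfloor (Y_i-Y_j)/n\rfloor-\lfloor (X_i-X_j)/n\rfloor=-c_{ji}.$$
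For fixed $i$, both fractional parts run through $0,1/n,\dots,(n-1)/n$ as $j$ varies. Hence $\sum_jc_{ij}=\delta_i-\bar\delta$, and in particular $\bar\delta$ is an integer. For distinct $i,j,k$, the sum of the floors of $(X_i-X_j)/n$, $(X_j-X_k)/n$, and $(X_k-X_i)/n$ is $-1$ or $-2$, according to the orientation of the triple. So $c_{ij}+c_{jk}+c_{ki}$ is $\pm1$ on the triples counted by $T$, and is $0$ on the others.

First, $d$ is the minimum of $\sum_{i<j}|c_{ij}|$ over all lifts. If $x_j=x_i+1$, swapping $i$ and $j$ lifts to raising $X_i$ and lowering $X_j$ by one. This lowers $c_{ij}$ by one and affects no other pair. Lifting a shortest sequence of swaps therefore shows that the minimum is at most $d$. Conversely, if $\delta$ is not constant, going around the table we find $i,j$ with $x_j=x_i+1$ and $\delta_i>\delta_j$. Then $c_{ij}\geq1$, so their swap lowers the sum by one. Repeating this until $\delta$ is constant brings us to the cyclic order of $y$.

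Second, minimizing lifts have all $|c_{ij}|\leq1$. Suppose that $c_{ij}\geq2$. Then $c_{ik}+c_{kj}\geq1$ for every other $k$, so
$$\#\{k:c_{ik}>0\}+\#\{k:c_{kj}>0\}\geq n.$$
If the first count is at least $n/2$, replace $Y_i$ by $Y_i-n$. This lowers each of the $n-1$ numbers $c_{ik}$ with $k\neq i$ by one, and so lowers the sum of absolute values. Otherwise, replacing $Y_j$ by $Y_j+n$ does the same. As $|c|\leq c^2$ for integers, $d$ is also the minimum of $\sum_{i<j}c_{ij}^2$.

Third, expanding the squares and cancelling the cross terms gives
$$n\sum_{i<j}c_{ij}^2=\sum_{i<j<k}(c_{ij}+c_{jk}+c_{ki})^2+\sum_i\Big(\sum_jc_{ij}\Big)^2=T+\sum_i(\delta_i-\bar\delta)^2 .$$
The theorem follows, because
\begin{equation}\label{eq:lifts}
\min_{\text{lifts}}\sum_i(\delta_i-\bar\delta)^2=\min_{r}\min_{\text{lifts}}\sum_i(\delta_i-r)^2=W.\qedhere
\end{equation}
\end{proof}

\section{The case of primes}\label{sec:prime}

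For odd $n$ a rotation is an even permutation, so cyclic orders have signs. Proposal 5.4 of \cite{CHMN} mentions that one might want a rule to ignore the vector $\sgn$ of these signs. Their Proposal 5.5 singles out the orders obtained by spacing the guests $k$ seats apart. Those orders turn out to prevent the swap rule from ignoring $\sgn$.

\begin{prop}\label{prop:sign}
If $n\equiv1\pmod4$ is prime, then $D_n\sgn=\lambda\sgn$ for an integer $\lambda$ with $12\lambda\equiv1\pmod n$.
\end{prop}

For $n=5$ the formulas of \cite[Proposition 5.8]{CHMN} give $\lambda=-2$, in agreement with this.

\begin{proof}
Take $\mathcal{A}=\Z_n$ and let $g$ be the order $x_i=i$. Relabeling guests is transitive on $CO_n$ and preserves $d$. So $\sgn$ is an eigenvector, with $\lambda=\sum_h\sgn(h)d(g,h)$. Each triple contributes zero to $\sum_h\sgn(h)T(g,h)$, as we see by transposing two guests outside it. Hence $n\lambda=\sum_h\sgn(h)W(g,h)$.

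If $y$ represents $h$, then $-y$ represents its reversal $\bar h$, which has the same sign because $n\equiv1\pmod 4$. Since $\bar\delta$ is an integer, \eqref{eq:lifts} gives $W(g,h)\equiv\sum_i(y_i-i)^2\pmod n$. Therefore $W(g,h)+W(g,\bar h)\equiv4\sum_ii^2\equiv0$. So $U(h)=(W(g,h)+W(g,\bar h))/n$ is an integer, and $2\lambda=\sum_h\sgn(h)U(h)$.

The relabeling $i\mapsto i+1$ preserves $\sgn$ and $U$. Its orbits have size $n$, except for the fixed orders $h_k$ given by $y_i=ki$ with $k\neq0$. Clearly $W(g,h_1)=0$. For $k\neq1$ the displacements are distinct, so the best lifts make them consecutive integers and $W(g,h_k)=n(n^2-1)/12$. The character $k\mapsto\sgn(h_k)$ sums to zero, since a primitive root acts as an $(n-1)$-cycle. Using $\bar h_k=h_{-k}$, we get
$$2\lambda\equiv\sum_k\sgn(h_k)U(h_k)=-2\cdot\frac{n^2-1}{12}\pmod n.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prime}]
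Each tally is unchanged by transposing some two guests, so $\Lambda\sgn=0$. But $D_n\sgn$ is not constant, and Proposition \ref{prop:kernel} applies.
\end{proof}

\section{Evenly spread displacements}\label{sec:flat}

From now on $n$ is sufficiently large. The matrix $T$ has rank at most $2\binom n3$, so the work lies in understanding $W$. This is a minimum over $r$, and we will study it where many values of $r$ nearly tie.

Let $\varphi(t)=\|t-n/2\|^2$. This even function on the circle equals $(t-n/2)^2$ on $[0,n]$ and has Lipschitz constant $n$. For $0\leq\eta\leq n/2$, direct calculation gives
\begin{equation}\label{eq:hat}
\varphi(t+\eta)+\varphi(t-\eta)-2\varphi(t)=2\eta^2-2n(\eta-\|t\|)_+ .
\end{equation}

\begin{definition}
The \emph{cost curve} of two seatings is $P_{x,y}(r)=\sum_i\varphi(y_i-x_i-r)$. Its minimum is $W(x,y)$ and its mean is $n^3/12$. We write $\osc(x,y)$ for its maximum minus its minimum.
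\end{definition}

\begin{prop}\label{prop:detector}
There is a matrix $G$ indexed by $\mathcal{S}\times\mathcal{S}$ such that:
\begin{enumerate}
\item $\rank G\leq\exp(O(n^{0.56}))\rank W$;
\item all its entries lie in $[0,n^2]$;
\item $\osc(x,y)=O(n^{1.88})$ whenever $G(x,y)\neq0$;
\item its entries sum to at least $N^2\exp(-O(n^{0.89}\log n))$.
\end{enumerate}
\end{prop}

The proof occupies the rest of the section.

\subsection{Detecting nearly constant curves}

Let $m=\lceil n^{3/4}\rceil$. Let $M$ be the least multiple of $2m$ that is at least $n^{0.89}$, and let $b$ be the least odd integer that is at least $n^{0.33}$. Put $\eta=bn/M\sim n^{0.44}$, and $s_u=\lfloor un/M\rfloor$ for $u\in\Z$.

Set aside $M$ guests in $M/2$ \emph{couples}, one for each even $u$ with $0\leq u<M$. The two members of couple $u$ have the prescribed seats
$$(x_i,y_i)=(-s_{u+b},\,s_u)\qquad\text{and}\qquad(x_i,y_i)=(-s_u,\,s_{u+b}).$$
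No seat is prescribed twice in either seating, because the indices $u$ and $u+b$ cover $\Z_M$ once. Let $\mathcal{X}$ and $\mathcal{Y}$ be the sets of seatings $x$ and $y$, respectively, that obey these prescriptions.

Both members of couple $u$ have displacement $c_u=s_u+s_{u+b}$. Exchanging their seats in $y$ changes the displacements to $c_u\pm\eta_u$, where $\eta_u=s_{u+b}-s_u$ is within one of $\eta$. Up to bounded errors, the $c_u$ go exactly twice around the circle in steps of $4n/M$. So an arc $I$ contains $M|I|/(2n)+O(1)$ of them.

Divide the circle into $q=\lfloor n/(4\eta)\rfloor=O(n^{0.56})$ equal closed arcs $J_1,\dots,J_q$, with midpoints $o_j$. Their length is between $4\eta$ and $5\eta$. The $j$th \emph{group} consists of the $b/2+O(1)$ couples with $\|c_u-o_j\|\leq\eta/2$. By \eqref{eq:hat}, exchanging all couples in this group changes the cost curve by $C_j-w_j(r)$, where $C_j$ is a constant and
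$$w_j(r)=2n\sum_{u\text{ in group }j}(\eta_u-\|c_u-r\|)_+ .$$
This function vanishes outside the interior of $J_j$, and
\begin{equation}\label{eq:depth}
\tfrac13n^{1.77}\leq w_j(o_j)\leq\max w_j\leq2n^{1.77}.
\end{equation}

For $E\subseteq\{1,\dots,q\}$, let $y^E$ be the result of making the exchanges in all groups indexed by $E$. Define
$$G(x,y)=\sum_E(-1)^{|E|}\,W(x,y^E)\qquad\text{for }(x,y)\in\mathcal{X}\times\mathcal{Y},$$
and let $G$ be zero elsewhere. Then $\rank G\leq2^q\rank W$, which is part (1) of Proposition \ref{prop:detector}. The next lemma gives parts (2) and (3).

\begin{lemma}\label{lem:difference}
Let $(x,y)\in\mathcal{X}\times\mathcal{Y}$. Then $0\leq G(x,y)\leq2n^{1.77}$. If $G(x,y)>0$, then $\osc(x,y)=O(n^{1.88})$. If $\osc(x,y)\leq n^{1.76}$, then $G(x,y)\geq1$.
\end{lemma}

\begin{proof}
Write $P=P_{x,y}$, and put $a_j=\min_{J_j}(P-w_j)$ and $a_j'=\min_{J_j}P$. For any $t_0$ below all these numbers,
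$$W(x,y^E)=\sum_{j\in E}C_j+t_0+\int_{t_0}^\infty\prod_{j\in E}{\bf1}[t<a_j]\prod_{j\notin E}{\bf1}[t<a'_j]\,dt .$$
Since $q\geq2$, the alternating sum kills the terms outside the integral. As $a_j\leq a_j'$, what remains is
$$G(x,y)=\int\prod_j{\bf1}[a_j\leq t<a'_j]\,dt=\big(\min P-\max_ja_j\big)_+ .$$
The first and last assertions now follow from \eqref{eq:depth} and the inequalities $\min P-\max w_j\leq a_j\leq P(o_j)-w_j(o_j)$.

If $G(x,y)>0$, each $J_j$ contains a point $r_j$ with $P(r_j)\leq\min P+2n^{1.77}$. Every point of the circle has the form $r_j+t$ with $|t|\leq5\eta$. By \eqref{eq:hat},
$$P(r_j+t)\leq2P(r_j)-P(r_j-t)+2nt^2\leq\min P+4n^{1.77}+50n\eta^2.\qedhere$$
\end{proof}

\subsection{Making nearly constant curves}

Moving one displacement can change the cost curve by about $n^2$, so the condition $\osc(x,y)\leq n^{1.76}$ is delicate. We meet it by seating most guests at random and using $m$ further guests to cancel the error. We need two published facts, from \cite{Hall} and \cite[Proposition 1.1]{Chatterjee}.

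\begin{hall}
If $z_1,\dots,z_m\in\Z_m$ have sum zero, there are two orderings $(u_j)$ and $(v_j)$ of $\Z_m$ with $v_j-u_j=z_j$ for all $j$.
\end{hall}

\begin{chatterjee}
Let $(a_{ij})$ be a square array of numbers in $[0,1]$, and let $Z=\sum_ia_{i\pi(i)}$ for a uniformly random permutation $\pi$. Then for $t>0$,
$$\Pr(|Z-\E Z|\geq t)\leq2\exp\big(-t^2/(4\E Z+2t)\big).$$
\end{chatterjee}

\begin{lemma}\label{lem:many}
For each $x\in\mathcal{X}$, at least $\frac12(n-M-m)!$ seatings $y\in\mathcal{Y}$ satisfy $\osc(x,y)\leq n^{1.76}$.
\end{lemma}

\begin{proof}
Put $L=n/m\sim n^{1/4}$ and $R=\{2+\lfloor jL\rfloor:0\leq j<m\}$. Since $m$ divides $M$ and $n/M>3$, the set $R$ avoids all the seats $\pm s_u$. Call the guests that $x$ seats in $R$ the \emph{reserves}. They will also occupy $R$ in $y$.

\emph{The random part.} Seat the other $n'=n-M-m$ uncoupled guests uniformly at random in the $n'$ seats left to them in $y$. An arc $I$ contains $n'|I|/n+O(1)$ of those seats. So the expected number of these guests with displacement in $I$ is also $n'|I|/n+O(1)$.

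Let $\nu$ be the counting measure of the displacements of all guests except the reserves, and let $\sigma=\nu-(1-m/n)\,dt$. This measure has total mass zero. Counting the couples as well, we have $\E\sigma(I)=O(1)$ for every arc. Apply Chatterjee's inequality to each of the at most $n^2$ intervals of $\Z_n$, with $t=20(1+\sqrt{\E Z})\log n$. With probability at least $1/2$ we obtain
\begin{equation}\label{eq:disc}
\sigma(I)=O\big((1+\sqrt{|I|})\log n\big)\qquad\text{for every arc }I.
\end{equation}
It is enough to seat the reserves suitably whenever \eqref{eq:disc} holds.

\emph{A continuous correction.} Let $\beta=n^{1/2}\log^3n$, let $\kappa$ be the uniform probability density on $[-\beta/2,\beta/2]$, and put $\psi=1/L-\sigma*\kappa$. Convolutions are taken on the circle. Then $\int\psi=m$, and \eqref{eq:disc} gives $\psi=(1+o(1))/L$ uniformly. Moreover,
$$\varphi*\nu+\varphi*\psi=n^3/12+(\varphi-\varphi*\kappa)*\sigma .$$
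By \eqref{eq:hat}, the function $\varphi-\varphi*\kappa$ is a constant plus $n$ times the average of $(\theta-\|t\|)_+$ over $\theta\in[0,\beta/2]$. Writing $(\theta-\|t\|)_+=\int_0^\theta{\bf1}[\|t\|<s]\,ds$ and using \eqref{eq:disc}, we get
\begin{equation}\label{eq:continuous}
\varphi*\nu+\varphi*\psi=n^3/12+O(n\beta^{3/2}\log n)=n^3/12+O(n^{7/4}\log^6n).
\end{equation}
The right derivative $\varphi'$ is bounded by $n$ and has total variation $4n$ on the circle. Integration by parts and \eqref{eq:disc} therefore give
\begin{equation}\label{eq:lipschitz}
(\varphi*\psi)'=-(\varphi'*\sigma)*\kappa=O(n^{3/2}\log n).
\end{equation}

\emph{Rounding.} Cut $[0,n]$ into consecutive intervals $I_1,\dots,I_m$ with $\int_{I_j}\psi=1$. Each has length $(1+o(1))L$. Let $t_j=\int_{I_j}t\psi(t)\,dt$, and choose $\alpha\in[0,L)$ with $\sum_j(t_j+\alpha)\in n\Z$. Round each partial sum of the sequence $(t_j+\alpha)$ to a nearest multiple of $L$. Taking differences gives integers $z_j$ with
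$$Lz_j=t_j+\alpha+e_j,\qquad|e_1+\dots+e_j|\leq L/2,\qquad\sum_jz_j\equiv0\pmod m.$$
In particular $|e_j|\leq L$.

Fix $r$. For all but $O(1)$ indices $j$, the function $\varphi(t-r)$ is a monic quadratic on the $L$-neighborhood of $I_j$. For those indices,
$$\varphi(t_j+e_j-r)-\int_{I_j}\varphi(t-r)\psi(t)\,dt=\varphi'(t_j-r)e_j+O(L^2).$$
For the remaining indices the same equation holds with error $O(nL)$. The sequence $\varphi'(t_j-r)$ has size and total variation $O(n)$, so summation by parts gives $\sum_j\varphi'(t_j-r)e_j=O(nL)$. Now sum over $j$, use $mL^2=nL$, replace $r$ by $r-\alpha$, and apply \eqref{eq:lipschitz}. Uniformly in $r$, we find
\begin{equation}\label{eq:discrete}
\sum_j\varphi(Lz_j-r)=(\varphi*\psi)(r)+O(n^{7/4}\log n).
\end{equation}

\emph{Seating the reserves.} Apply Hall's theorem to the $z_j$. Give the reserve with $x_i=2+\lfloor u_jL\rfloor$ the seat $y_i=2+\lfloor v_jL\rfloor$. Her displacement is within one of $Lz_j$ on the circle. So the reserves contribute the left side of \eqref{eq:discrete} to the cost curve, up to $O(nm)=O(n^{7/4})$. Together with \eqref{eq:continuous}, this gives $P_{x,y}=n^3/12+O(n^{7/4}\log^6n)$, as required.
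\end{proof}

Since $|\mathcal{X}|=(n-M)!$, Lemmas \ref{lem:difference} and \ref{lem:many} show that at least $N^2n^{-3M}$ entries of $G$ are at least one. This is part (4), and Proposition \ref{prop:detector} is proved.

\section{A Fourier matrix}\label{sec:fourier}

Let $\omega=e^{2\pi\mathrm{i}/n}$, and let $F$ be the matrix with entries $\omega^{\langle x,y\rangle}$ for $x,y\in\mathcal{S}$, where $\langle x,y\rangle=\sum_ix_iy_i$. If its rows were orthogonal, the trace of $(FF^*)^2$ would be $N^3$. We show that it is not much larger.

\begin{prop}\label{prop:fourth}
We have $\tr\big((FF^*)^2\big)\leq N^3\exp(O(n^{4/5}\log n))$.
\end{prop}

For a function $f:\mathcal{A}\to\Z_n$, put
$$\Phi(f)=\sum_{y\in\mathcal{S}}\omega^{\langle f,y\rangle},\qquad\rho(f)=\#\{x\in\mathcal{S}:x+f\in\mathcal{S}\}.$$
The sums $\Phi(f)$ were studied, also by means of Parseval's identity, by Eberhard, Manners, and Mrazovi\'c \cite{EMM}. Since $FF^*$ has entries $\Phi(x-x')$,
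\begin{equation}\label{eq:trace}
\tr\big((FF^*)^2\big)=\sum_f\rho(f)|\Phi(f)|^2 .
\end{equation}

Let $\mu=n^{1/5}$ and $\tau=\lceil n^{4/5}\rceil$. Call a guest $i$ \emph{heavy} for $f$ if more than $\mu$ guests have the value $f_i$, and \emph{light} otherwise. The heavy guests have at most $\tau$ distinct values. Heavy guests can make $\rho(f)$ large, but the corresponding $f$ carry little of the sum of $|\Phi(f)|^2$. The next two lemmas show that these effects cancel.

Both use Maclaurin's inequality: for nonnegative numbers $\Delta(v)$, $v\in\Z_n$, with mean $\bar\Delta$, we have $\sum_{|V|=k}\prod_{v\in V}\Delta(v)\leq\binom nk\bar\Delta^k$.

\begin{lemma}\label{lem:rho}
If $f$ has $k$ light guests, then $\rho(f)\leq N\,k!\,n^{-k}\exp(O(n^{4/5}\log n))$.
\end{lemma}

\begin{proof}
We may assume $k\geq1$. First choose $x$ on the heavy guests, so that $x$ and $x+f$ are both injective there. Let $U$ and $V$ be the sets of $k$ seats not yet used by $x$ and by $x+f$. A given $V$ arises from at most $(n-k)!$ such choices. A \emph{completion} is a bijection $x$ from the light guests to $U$ for which $x+f$ is a bijection to $V$.

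Call a light guest $i$ a \emph{candidate} for $v\in\Z_n$ if $v-f_i\in U$. If $k_c\leq\mu$ denotes the number of light guests with value $c$, then $v$ has $\sum_{u\in U}k_{v-u}$ candidates. Let $\varepsilon=\mu\sqrt{(\log n)/\tau}$, and sample $u_1,\dots,u_\tau$ independently and uniformly from $U$. By Hoeffding's inequality, the number of candidates for a given $v$ exceeds
$$\Delta(v)=\frac k\tau\sum_{s=1}^\tau k_{v-u_s}+\varepsilon k$$
with probability at most $n^{-2}$. So for each $U$, some sample gives a bound that is valid for all $v$. For our fixed $f$ there are at most $n^\tau$ functions $\Delta$ of this form. Each has mean $k^2/n+\varepsilon k$.

We count completions by the entropy method of \cite{Radhakrishnan}, as applied to Latin transversals in \cite{GL}. If any exist, choose one uniformly, and let $i_v$ be the guest that $x+f$ sends to $v\in V$. Reveal the $i_v$ in decreasing order of independent uniform labels $\theta_v\in[0,1]$. When the turn of $v$ comes, let $Z_v$ count its candidates $i$ for which neither the guest $i$ nor the seat $v-f_i\in U$ has been used. By the chain rule for entropy, the logarithm of the number of completions is at most $\sum_{v\in V}\E\log Z_v$.

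Condition on the completion and on $\theta_v=\theta$. At most $\mu$ candidates have $f_i=f_{i_v}$. For any other candidate, the guest $i$ is used by some $v'\neq v$, and the seat $v-f_i$ is used by some $v''\neq v$. Also $v'\neq v''$, since otherwise $x_i=v-f_i$ and $i=i_v$. Such a candidate is therefore counted with probability $\theta^2$. Jensen's inequality gives
$$\E\log Z_v\leq\int_0^1\log\big(\mu+\Delta(v)\theta^2\big)\,d\theta\leq\log\Delta(v)-2+\pi\sqrt{\mu/\Delta(v)},$$
where we used $\int_0^\infty\log(1+c^2/\theta^2)\,d\theta=\pi c$ for $c>0$. As $\Delta(v)\geq\varepsilon k$, the last terms sum to at most $\pi\sqrt{k\mu/\varepsilon}=O(n^{0.7})$. So there are at most $e^{-2k+O(n^{0.7})}\prod_{v\in V}\Delta(v)$ completions.

Summing over all $\Delta$ and all $V$, and applying Maclaurin's inequality, we get
$$\rho(f)\leq n^\tau(n-k)!\,e^{-2k+O(n^{0.7})}\binom nk\Big(\frac{k^2}n\Big)^ke^{\varepsilon n}.$$
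Finally, $(k/e)^{2k}\leq k!^2$ and $\varepsilon n=O(n^{4/5}\log n)$.
\end{proof}

\begin{lemma}\label{lem:phi}
Let $Q$ be a set of $a=n-k$ guests, and let $H\subseteq\Z_n$ have $\tau$ elements. Then
$$\sum_{f:\,f(Q)\subseteq H}|\Phi(f)|^2\leq N\,a!\,n^k\binom{a+\tau-1}{a}.$$
\end{lemma}

\begin{proof}
Apply Parseval's identity in the $k$ coordinates outside $Q$. The left side becomes
$$n^kk!\sum_{|V|=a}\ \sum_{f\in H^Q}\Big|\sum_{y}\omega^{\langle f,y\rangle}\Big|^2=n^kk!\,a!\sum_{|V|=a}\operatorname{per}K_V .$$
Here $y$ runs over the bijections $Q\to V$, and $\operatorname{per}K_V$ is the permanent of the matrix with entries $\sum_{c\in H}\omega^{c(u-v)}$ for $u,v\in V$.

Let $\xi_v=\sum_{c\in H}\gamma_c\omega^{cv}$, where the $\gamma_c$ are independent standard complex Gaussians. By Wick's formula for Gaussian moments, $\operatorname{per}K_V=\E\prod_{v\in V}|\xi_v|^2$. The mean of $|\xi_v|^2$ over $v\in\Z_n$ is $\sum_c|\gamma_c|^2$, a sum of $\tau$ independent exponential variables of mean one. So Maclaurin's inequality gives
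$$\sum_{|V|=a}\operatorname{per}K_V\leq\binom na\,\E\Big(\sum_c|\gamma_c|^2\Big)^a=\binom na\,a!\binom{a+\tau-1}a.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fourth}]
Group the terms of \eqref{eq:trace} by the set $Q$ of heavy guests and by a set $H$ of size $\tau$ containing their values. By the two lemmas, the terms with $|Q|=a=n-k$ total at most
$$\binom na\binom n\tau\,N^2\,k!\,a!\binom{a+\tau-1}a\exp(O(n^{4/5}\log n)).$$
Now $\binom nak!\,a!=N$, and the other two binomial coefficients are at most $(n+1)^\tau$. Summing over $a$ finishes the proof.
\end{proof}

\section{The case of large $n$}\label{sec:large}

We now show that a small modification of $G$ correlates with $F$, which a matrix of low rank cannot do. This kind of comparison is familiar from the discrepancy method in communication complexity; see for example \cite{Sherstov}. It applies here because one value of the cost curve determines the entry of $F$, and Proposition \ref{prop:detector} confines that value to a short interval.

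\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
$$z(x,y)=\frac\pi n\Big(P_{x,y}(0)-\frac{n^3}{12}\Big).$$
For $0\leq t<n$ we have $\varphi(t)=t(t-n)+n^2/4$. For integers $t$, the residue of $t(t-n)$ modulo $2n$ depends only on $t$ modulo $n$. Representing the seats by $0,\dots,n-1$, we get
$$P_{x,y}(0)-\frac{n^3}4\equiv\sum_i(y_i-x_i)(y_i-x_i-n)=2\sum_{t=0}^{n-1}t^2-2\langle x,y\rangle\pmod{2n}.$$
Hence $e^{\mathrm{i}z(x,y)}=\zeta\,\overline{F(x,y)}$ for a constant $\zeta$ of modulus one.

The cost curve has mean $n^3/12$, so Proposition \ref{prop:detector}(3) gives $z=O(n^{0.88})$ wherever $G\neq0$. Let $p$ be the Taylor polynomial of $e^{-\mathrm{i}z}$ of degree $M\sim n^{0.89}$. Wherever $G\neq0$,
\begin{equation}\label{eq:taylor}
|p(z)e^{\mathrm{i}z}-1|\leq\frac{|z|^{M+1}}{(M+1)!}\leq\frac12 .
\end{equation}

Define $G'(x,y)=G(x,y)\,p(z(x,y))$. Each column of $z$ lies in the span of the $n^2$ functions ${\bf1}[x_i=u]$, and that span contains the constants. So the matrix with entries $p(z(x,y))$ has rank at most $n^{2M}$. The rank of an entrywise product is at most the product of the ranks, and therefore
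\begin{equation}\label{eq:upper}
\rank G'\leq\exp(O(n^{0.89}\log n))\rank W .
\end{equation}

Since $G\geq0$, inequality \eqref{eq:taylor} and Proposition \ref{prop:detector}(4) give
$$|\tr(G'F^*)|\geq\frac12\sum_{x,y}G(x,y)\geq N^2\exp(-O(n^{0.89}\log n)).$$
For an upper bound, write $\|\cdot\|_s$ for the $\ell^s$ norm of the singular values of a matrix. The entries of $G'$ have modulus at most $2n^2$, so $\|G'\|_2\leq2n^2N$. H\"older's inequality and Proposition \ref{prop:fourth} give
\begin{align*}
|\tr(G'F^*)|\leq\|G'\|_{4/3}\|F\|_4&\leq(\rank G')^{1/4}\,\|G'\|_2\,\|F\|_4\\
&\leq(\rank G')^{1/4}N^{7/4}\exp(O(n^{4/5}\log n)).
\end{align*}
Comparing the two bounds and using \eqref{eq:upper}, we obtain
$$\rank W\geq N\exp(-O(n^{0.89}\log n)).$$
By Theorem \ref{thm:formula}, $\rank D_n\geq\rank W-2\binom n3$. This proves the rank bound for large $n$, and Proposition \ref{prop:kernel} gives the bound on $|B|$.
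\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:guests}]
Let $j=\lceil n^{9/10}\rceil$. As functions of a seating, the tallies lie in the span of the indicators of the placements of $n-j$ guests. Hence
$$\rank\Lambda\leq\binom nj\frac{n!}{j!}\leq n!\Big(\frac{e^2n}{j^2}\Big)^j<(n-1)!\exp(-n^{9/10})$$
for large $n$. Now apply Theorem \ref{thm:main} and Proposition \ref{prop:kernel}.
\end{proof}

\section{Further work and acknowledgments}

Our results leave several questions open.

\begin{itemize}
\item We have not optimized the exponent $9/10$ or computed how large $n$ must be. Is the rank of $D_n$ at least a fixed fraction of $(n-1)!$? The matrix is not always invertible, since by \cite[Corollary 2.7]{CHMN} the eigenvalues of $D_4$ are $6$, $0$, and $-2$.
\item Does Theorem \ref{thm:prime} hold for every odd $n\geq5$? It would suffice to show that the sign eigenvalue never vanishes.
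\item Corollary \ref{cor:three} achieves a factor of three with tallies on three guests. What is the best factor with tallies on $k$ guests?
\end{itemize}

The rule studied here, the question of which ballots to use, and the special orders of Section \ref{sec:prime} all come from the examples and proposals in \cite{CHMN}.

\end{document}
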